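# Sharp limits on the improvement of the quantum Bayesian Cramér-Rao bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** I determine how far the minimum mean-square risk can exceed Tsang's optimal quantum Gill-Levit bound in Gaussian shift models with nonsingular Helstrom information and a log-concave prior. The parameter of interest may be any square-integrable function of the displacement. For a scalar function, the ratio is at most $\max_{\lambda>0}(1+1/\lambda)\tanh\lambda\approx1.529$, regardless of the number of modes. For a vector function, or if only Gaussian measurements are allowed, it is at most 2. Both constants are refined to explicit functions of the incompatibility of the model, with the common classical limit $1.298\ldots$. These functions are shown to be the best possible for every model in which the whole phase-space displacement is unknown. Without log-concavity, an example with coherent states shows that the ratio can grow at least linearly with the number of modes.

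## I. Introduction

Tsang has found the tightest member of the Gill-Levit family of Bayesian Cramér-Rao bounds, together with its quantum version [1, 2]. Optimality within a family does not tell us how much a different method could gain. This work answers that question for Gaussian shift models with log-concave priors.

Let $\hat r$ be the vector of canonical operators of finitely many modes. Let $\varrho(\theta)$, $\theta\in\mathbb R^p$, be the Gaussian state with mean $M\theta$ and a fixed covariance matrix $\Sigma$, where $M$ has rank $p$. I call the model *full* if $M$ is square. The score operators and the Helstrom information are [3]

$$
\mathcal S=M^\top\Sigma^{-1}(\hat r-M\theta),\qquad K=M^\top\Sigma^{-1}M. \tag{1.1}
$$

The incompatibility of the model [4] is the operator norm

$$
\eta\equiv\|K^{-1/2}\Omega K^{-1/2}\|\in[0,1],\qquad \Omega_{ab}\equiv\operatorname{Im}\operatorname{tr}\varrho\,\mathcal S_a\mathcal S_b. \tag{1.2}
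$$

For example, a full model of thermal modes with occupation $\bar n$ has $\eta=1/(2\bar n+1)$. The classical Gaussian shift model is included throughout, with $\eta=0$.

Let the prior density $\pi$ be log-concave, let $\Theta$ be the interior of its support, and let $\langle\cdot\rangle$ denote the prior expectation. Gaussian priors, Laplace priors, and uniform priors on convex bodies all qualify. The parameter of interest is a function $\beta(\theta)\in\mathbb R^q$ with $\langle|\beta|^2\rangle<\infty$. Define

$$
\mathsf R_{\min}\equiv\inf\mathbb E|\check\beta-\beta|^2, \tag{1.3}
$$

where the infimum is over all measurements and estimators $\check\beta$. Define $\mathsf R_{\rm G}$ in the same way with arbitrary estimators but only Gaussian measurements. These are measurements whose outcome is a Gaussian vector with a constant covariance and a mean affine in $\theta$.

The optimal bound of Ref. [1] is

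$$
\mathsf R_{\min}\ge\mathsf Q_{\max}\equiv\sup_v
\frac{\big\langle\sum_j v_j\cdot\nabla\beta^j\big\rangle^2}
{\sum_j\big\langle v_j^\top Kv_j+(\operatorname{div}_\pi v_j)^2\big\rangle},
\qquad
\operatorname{div}_\pi v\equiv\frac{\nabla\cdot(\pi v)}{\pi}. \tag{1.4}
$$

I take the vector fields $v_1,\dots,v_q$ to be Lipschitz with compact support in $\Theta$. For a nonsmooth $\beta$, the quantity $\langle v_j\cdot\nabla\beta^j\rangle$ means $-\langle\beta^j\operatorname{div}_\pi v_j\rangle$.

For a full model with a Gaussian prior and a linear scalar $\beta$, Sec. V A of Ref. [1] shows that $\mathsf R_{\min}\le2\mathsf Q_{\max}$. It singles out nonlinear $\beta$ and non-Gaussian $\pi$ as the hard cases. They turn out to be governed by the two functions

$$
\kappa_1(\eta)\equiv\sup_{\lambda>0}\Big(1+\frac1\lambda\Big)\Big(1-\frac{e^{-\lambda}}{\cosh\eta\lambda}\Big),
\qquad
\kappa_2(\eta)\equiv\sup_{\lambda>0}\Big(1+\frac1\lambda\Big)\big(1-e^{-(1+\eta)\lambda}\big). \tag{1.5}
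$$

Both increase with $\eta$. Some values, rounded to three decimals, are as follows.

| Model | $\eta$ | $\kappa_1$ | $\kappa_2$ |
|---|---|---|---|
| Classical | 0 | 1.298 | 1.298 |
| Full, thermal, $\bar n=1$ | 1/3 | 1.339 | 1.476 |
| Full, pure | 1 | 1.529 | 2 (exact) |

After the preparations in Secs. II and III, I prove in Sec. IV that

$$
\mathsf R_{\min}\le\kappa_1(\eta)\mathsf Q_{\max}\quad(q=1),
\qquad
\mathsf R_{\min}\le\mathsf R_{\rm G}\le\kappa_2(\eta)\mathsf Q_{\max}\quad(\text{any }q). \tag{1.6}
$$

For a scalar $\beta$ in this setting, no lower bound of any type can therefore beat Eq. (1.4) by more than 1.85 dB. Section V shows that neither constant can be reduced for any full model. It also shows that no dimension-free constant exists for general priors.

Several earlier results bear on the problem. Personick expressed the scalar $\mathsf R_{\min}$ through an operator equation [5], which is rarely solvable in closed form; Ref. [6] gives recent approximations for Gaussian states. In the local theory, the Holevo bound exceeds the Helstrom bound by at most a factor of $1+\eta\le2$ [4, 7]. This factor is the $\lambda\to0$ limit of the second expression in Eq. (1.5). The Bayesian factors of 2 in Refs. [8, 9] compare a pretty good measurement with the optimal risk or with Personick-type bounds, rather than with a bound built from the Helstrom information.

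On the classical side, Ben-Haim and Eldar proved that the optimal-bias bound [10] is tight in the limits of high and low signal-to-noise ratio [11]. References [12, 13] relate risks in Gaussian noise to constants of a log-concave prior, such as its Poincaré constant. The closest mathematical antecedent is the work of Klartag and Putterman [14], whose differential identities I use in Sec. III.

Cruder constants follow from known tools. The Brascamp-Lieb inequality [15] applied to the posterior, together with Proposition 1 below, gives 2 in the classical case and 3 with the measurement of Ref. [1]. The contribution here is the exact constants, which to my knowledge are new.

## II. Reduction to classical models

A linear reparametrization preserves log-concavity and all the quantities in Eq. (1.6), so I assume $K=I$. The observables $X\equiv M^\top\Sigma^{-1}\hat r$ then obey

$$
[X^a,X^b]=2i\Omega_{ab},\qquad
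\operatorname{tr}\varrho(\theta)e^{ik\cdot X}=e^{ik\cdot\theta-|k|^2/2},\qquad \|\Omega\|=\eta. \tag{2.1}
$$

For a function, $\|\cdot\|$ denotes the norm of $L^2(\pi)$. Let $H^1(\pi)$ be the space of functions in $L^2(\pi)$ whose weak gradient on $\Theta$ is also in $L^2(\pi)$. For a log-concave $\pi$, the space $C_c^\infty(\mathbb R^p)$ is dense in $H^1(\pi)$ [16, Appendix].

An elementary duality identifies $\mathsf Q_{\max}$ with the optimal-bias bound of Refs. [10, 11, 17].

**Proposition 1.** *For $q=1$,*

$$
\mathsf Q_{\max}=\min_{m\in H^1(\pi)}\big(\|\beta-m\|^2+\|\nabla m\|^2\big). \tag{2.2}
$$

*For general $q$, $\mathsf Q_{\max}$ is the sum of these minima over the components of $\beta$.*

*Proof.* Consider the subspace of pairs $(\operatorname{div}_\pi v,v)$ in $L^2(\pi)\oplus L^2(\pi)^p$. By Eq. (1.4), $\mathsf Q_{\max}$ is the squared norm of the projection of $(\beta,0)$ onto its closure. This equals the squared distance from $(\beta,0)$ to the orthogonal complement.

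As $\pi$ is positive and locally Lipschitz on $\Theta$, the field $\pi v$ ranges over all compactly supported Lipschitz fields. By the definition of the weak gradient, the complement is $\{(m,\nabla m):m\in H^1(\pi)\}$. For general $q$, take the direct sum of $q$ copies. ∎

For $s\ge0$, let $X_s$ be a classical observation that is Gaussian with mean $\theta$ and covariance $sI$. Write $\pi_s$ for its marginal density and $\|\cdot\|_s$ for the norm of $L^2(\pi_s)$. Denote the posterior mean of $\phi\in L^2(\pi)$ by

$$
\phi_s(x)\equiv\mathbb E[\phi(\theta)\mid X_s=x]. \tag{2.3}
$$

The minimum risk of estimating $\phi$ from $X_s$ is $\|\phi\|^2-\|\phi_s\|_s^2$.

A joint measurement of the components of $X$ raises the noise variance to $1+\eta$. For a scalar $\beta$, a single observable can do as well as an average of two classical models, with variances $1-\eta$ and $1+\eta$, whose estimators are constrained to share one bias function.

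**Proposition 2.** *For any $q$,*

$$
\mathsf R_{\rm G}\le\sum_j\big(\|\beta^j\|^2-\|\beta^j_{1+\eta}\|_{1+\eta}^2\big). \tag{2.4}
$$

*For $q=1$,*

$$
\mathsf R_{\min}\le\sup_{w\in L^2(\pi)}\mathsf J(\beta,w), \tag{2.5}
$$

*where*

$$
\mathsf J(\beta,w)\equiv\|\beta\|^2-\tfrac12\|(\beta+w)_{1-\eta}\|_{1-\eta}^2-\tfrac12\|(\beta-w)_{1+\eta}\|_{1+\eta}^2. \tag{2.6}
$$

*Proof.* Take an auxiliary system with observables $X'$ that obey $[X'^a,X'^b]=-2i\Omega_{ab}$. Since $\eta I-i\Omega\ge0$, it has a zero-mean Gaussian state in which $X'$ has covariance $\eta I$ [3]. The components of $X+X'$ commute, and measuring them produces $X_{1+\eta}$. This proves Eq. (2.4).

For Eq. (2.5), let $m(\theta)=\sum_kc_ke^{ik\cdot\theta}$ be a finite sum over $k\in\mathbb R^p$ with $c_{-k}=c_k^*$. Define

$$
Y\equiv\sum_kc_ke^{|k|^2/2}e^{ik\cdot X},\qquad
y^{(s)}(x)\equiv\sum_kc_ke^{s|k|^2/2}e^{ik\cdot x}. \tag{2.7}
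$$

The operator $Y$ is bounded and self-adjoint. Both $Y$ and $y^{(s)}(X_s)$ have mean $m(\theta)$. Equation (2.1) gives $e^{-ik\cdot X}e^{il\cdot X}=e^{ik^\top\Omega l}e^{i(l-k)\cdot X}$, so

$$
\begin{aligned}
\operatorname{tr}\varrho(\theta)Y^2&=\sum_{k,l}c_k^*c_l\,e^{i(l-k)\cdot\theta}e^{k^\top(I+i\Omega)l}
=\sum_{n=0}^\infty\frac{(\nabla^nm)^\top(I+i\Omega)^{\otimes n}\nabla^nm}{n!},\\
\mathbb E\big[y^{(s)}(X_s)^2\mid\theta\big]&=\sum_{n=0}^\infty\frac{s^n|\nabla^nm|^2}{n!}.
\end{aligned} \tag{2.8}
$$

Here $\nabla^nm$ is the tensor of $n$th derivatives. These are expansions of the Bhattacharyya type; compare Ref. [18].

Expand $(I+i\Omega)^{\otimes n}$. The terms with an odd number of factors $\Omega$ are antisymmetric and drop out of the quadratic form. The remaining terms have a total norm of at most

$$
\sum_{j\text{ even}}\binom nj\eta^j=\frac{(1-\eta)^n+(1+\eta)^n}{2}. \tag{2.9}
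$$

Now equip $L^2(\pi_{1-\eta})\oplus L^2(\pi_{1+\eta})$ with the average of the two inner products, and put

$$
\mathbf y\equiv(y^{(1-\eta)},y^{(1+\eta)}),\qquad\mathbf b\equiv(\beta_{1-\eta},\beta_{1+\eta}).
$$

Equations (2.8) and (2.9) give $\langle\operatorname{tr}\varrho Y^2\rangle\le(\mathbf y,\mathbf y)$, while $\langle\beta m\rangle=(\mathbf b,\mathbf y)$. Measuring $Y$ and reporting the outcome thus has a risk of at most $\|\beta\|^2-2(\mathbf b,\mathbf y)+(\mathbf y,\mathbf y)$. Optimizing over $m$, I obtain

$$
\mathsf R_{\min}\le\|\beta\|^2-\operatorname{dist}(\mathbf b,\mathcal Y^\perp)^2, \tag{2.10}
$$

where $\mathcal Y$ is the subspace of all such $\mathbf y$.

It remains to identify $\mathcal Y^\perp$. Let $T:L^2(\pi_{1+\eta})\to L^2(\pi_{1-\eta})$ be the contraction given by convolution with a Gaussian of covariance $2\eta I$. Then $y^{(1-\eta)}=Ty^{(1+\eta)}$. Trigonometric sums are dense in $L^2(\pi_{1+\eta})$, so

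$$
\mathcal Y^\perp=\{(f,-T^\dagger f):f\in L^2(\pi_{1-\eta})\}.
$$

The functions $w_{1-\eta}$ are dense in $L^2(\pi_{1-\eta})$. This is trivial if $\eta=1$. Otherwise, an $f$ orthogonal to all of them has $\mathbb E[f(X_{1-\eta})\mid\theta]=0$ almost everywhere in $\Theta$, and it vanishes by the completeness of the Gaussian location family.

Finally, $T^\dagger w_{1-\eta}=w_{1+\eta}$. The pairs $(w_{1-\eta},-w_{1+\eta})$ are therefore dense in $\mathcal Y^\perp$, and Eq. (2.10) becomes Eq. (2.5). ∎

## III. Matrix log-convexity

The essential use of log-concavity is through the following results of Klartag and Putterman [14, Lemmas 2.2 and 2.5, Proposition 2.3, and Eqs. (32) and (33)].

Let $\phi\in C_c^\infty(\mathbb R^p)$ and $\mathcal L_s\equiv\Delta+\nabla\ln\pi_s\cdot\nabla$. For $s>0$, $\phi_s$ is smooth, and its decay relative to $\pi_s$ permits differentiation under the integral and integration by parts. Moreover,

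$$
\frac{d}{ds}\|\phi_s\|_s^2=-\|\nabla\phi_s\|_s^2, \tag{3.1}
$$

$$
\frac{d^2}{ds^2}\|\phi_s\|_s^2=\|\mathcal L_s\phi_s\|_s^2-\int(\nabla\phi_s)^\top(\nabla^2\ln\pi_s)\nabla\phi_s\,\pi_s\,d^px\ \ge\ \|\mathcal L_s\phi_s\|_s^2. \tag{3.2}
$$

The inequality holds because $\pi_s$ is log-concave. As $s\to0$, $\|\phi_s\|_s\to\|\phi\|$ and $\|\nabla\phi_s\|_s\to\|\nabla\phi\|$.

They deduce that $\|\phi_s\|_s$ is log-convex in $s$ for each $\phi$. The problem here involves three functions at once, namely $\beta$, $w$, and $m$, so I need a matrix version. Let $\phi^1,\dots,\phi^d\in C_c^\infty(\mathbb R^p)$ be real and orthonormal in $L^2(\pi)$, and define

$$
\Gamma_{ij}(s)\equiv\int\phi^i_s\phi^j_s\,\pi_s\,d^px,\qquad L_{ij}\equiv\langle\nabla\phi^i\cdot\nabla\phi^j\rangle. \tag{3.3}
$$

**Proposition 3.** *For $0\le s\le t$, there exist real symmetric matrices $0\le\Lambda_2\le\Lambda_1\le L$ such that*

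$$
\Gamma(s)=e^{-s\Lambda_1},\qquad
\Gamma(t)=e^{-s\Lambda_1/2}e^{-(t-s)\Lambda_2}e^{-s\Lambda_1/2}. \tag{3.4}
$$

*Proof.* The product $\phi_s\pi_s$ is a Gaussian convolution of $\phi\pi$, so $\phi\mapsto\phi_s$ is injective and $\Gamma$ is positive-definite. By the quoted results and polarization, $\Gamma$ is nonincreasing and continuously differentiable on $[0,\infty)$, with $\Gamma(0)=I$ and $\Gamma'(0)=-L$.

For $s>0$, Eq. (3.1) gives $\Gamma'_{ij}=\int\phi_s^i(\mathcal L_s\phi^j_s)\pi_s\,d^px$. Comparing with the Gram matrix of the $2d$ functions $\phi^i_s$ and $\mathcal L_s\phi^i_s$ and using Eq. (3.2), I find

$$
\begin{pmatrix}\Gamma&\Gamma'\\ \Gamma'&\Gamma''\end{pmatrix}\ge0. \tag{3.5}
$$

I claim that, for any $s_0,s_1\ge0$ in either order,

$$
\ln\big[\Gamma(s_0)^{-1/2}\Gamma(s_1)\Gamma(s_0)^{-1/2}\big]\ge-(s_1-s_0)L(s_0), \tag{3.6}
$$

where $L(s)\equiv-\Gamma(s)^{-1/2}\Gamma'(s)\Gamma(s)^{-1/2}$. The argument is an instance of the maximum principle for Hermitian metrics [19].

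Assume $s_0\ne s_1$. For $0\le x\le1$, let

$$
\tilde\Gamma(x)\equiv\Gamma(s_0)^{-1/2}\,\Gamma\big(s_0+x(s_1-s_0)\big)\,\Gamma(s_0)^{-1/2},\qquad A\equiv\ln\tilde\Gamma(1).
$$

This function also obeys Eq. (3.5) for $0<x<1$. Given a real vector $c$, define on the strip $0\le\operatorname{Re}z\le1$

$$
c(z)\equiv e^{-zA/2}c,\qquad\omega(z)\equiv c(z)^\dagger\,\tilde\Gamma(\operatorname{Re}z)\,c(z).
$$

The Laplacian of $\omega$ is the quadratic form of Eq. (3.5), for $\tilde\Gamma$, evaluated at $(2c'(z),c(z))$. Hence $\omega$ is subharmonic. It is also bounded, continuous, and equal to $|c|^2$ on both edges of the strip. The maximum principle for a strip gives $\omega\le|c|^2=\omega(0)$. The derivative along the real axis at zero then obeys $c^\top[\tilde\Gamma'(0)-A]c\le0$, which is Eq. (3.6).

If $0<s<t$, Eq. (3.4) defines $\Lambda_1$ and $\Lambda_2$, and they are positive-semidefinite because $\Gamma$ is nonincreasing. Equation (3.6) with $(s_0,s_1)=(s,t)$, $(s,0)$, and $(0,s)$ gives, in turn, the three inequalities

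$$
\Lambda_2\le L(s)\le\Lambda_1\le L.
$$

If $s=0$, take $\Lambda_1=L=L(0)$. If $t=s$, take $\Lambda_2=0$. ∎

## IV. Attainable risks

Let $\chi(x)\equiv x/(1+x)$. Any function $x/(a+bx)$ with $a>0$ and $b\ge0$ is operator monotone on $[0,\infty)$, meaning that it preserves the order of positive-semidefinite matrices. Proposition 2 leads to the function $\tanh\eta x$, which lacks this property. The following lemma, proved in Appendix A, shows that it can be replaced at no cost to the constant.

**Lemma 1.** *For each $\eta\in[0,1]$, there is an operator monotone function $\varphi$ such that, for all $x\ge0$,*

$$
\tanh\eta x\le\varphi(x),\qquad
1-e^{-(1-\eta)x}[1-\varphi(x)]\le\kappa_1(\eta)\chi(x). \tag{4.1}
$$

**Theorem 1** (Converse to the optimal bound). *Consider any Gaussian shift model with nonsingular $K$, any log-concave prior density, and any square-integrable $\beta$. Then*

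$$
\mathsf R_{\min}\le\mathsf R_{\rm G}\le\kappa_2(\eta)\mathsf Q_{\max}. \tag{4.2}
$$

*If $\beta$ is scalar, then also*

$$
\mathsf R_{\min}\le\kappa_1(\eta)\mathsf Q_{\max}. \tag{4.3}
$$

*Proof.* By Propositions 1 and 2, it suffices to show that

$$
\|\beta\|^2-\|\beta_{1+\eta}\|^2_{1+\eta}\le\kappa_2\big(\|\beta-m\|^2+\|\nabla m\|^2\big), \tag{4.4}
$$

$$
\mathsf J(\beta,w)\le\kappa_1\big(\|\beta-m\|^2+\|\nabla m\|^2\big) \tag{4.5}
$$

for all scalar $\beta,w\in L^2(\pi)$ and $m\in H^1(\pi)$. All the terms are continuous in these spaces, so I may assume that $\beta,w,m\in C_c^\infty(\mathbb R^p)$.

Take an orthonormal basis of their span, identify each function with its coordinate vector, and define $\Gamma$ and $L$ by Eq. (3.3). Minimizing a quadratic function of $m$ gives

$$
\beta^\top\chi(L)\beta\le|\beta-m|^2+m^\top Lm=\|\beta-m\|^2+\|\nabla m\|^2. \tag{4.6}
$$

Proposition 3 with $s=t=1+\eta$ and the definition of $\kappa_2$ give

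$$
I-\Gamma(1+\eta)=I-e^{-(1+\eta)\Lambda_1}\le\kappa_2\chi(\Lambda_1)\le\kappa_2\chi(L).
$$

With Eq. (4.6), this proves Eq. (4.4).

For Eq. (4.5), write $\Gamma_\pm\equiv\Gamma(1\pm\eta)$. Maximizing Eq. (2.6) over the vector $w$ gives

$$
\mathsf J(\beta,w)\le\beta^\top\big[I-2(\Gamma_-^{-1}+\Gamma_+^{-1})^{-1}\big]\beta. \tag{4.7}
$$

Apply Proposition 3 with $s=1-\eta$ and $t=1+\eta$. Since $2/(1+e^{2x})=1-\tanh x$,

$$
\begin{aligned}
2(\Gamma_-^{-1}+\Gamma_+^{-1})^{-1}
&=e^{-s\Lambda_1/2}\,(I-\tanh\eta\Lambda_2)\,e^{-s\Lambda_1/2}\\
&\ge e^{-s\Lambda_1/2}\,[I-\varphi(\Lambda_1)]\,e^{-s\Lambda_1/2}\\
&\ge I-\kappa_1\chi(\Lambda_1)\\
&\ge I-\kappa_1\chi(L).
\end{aligned} \tag{4.8}
$$

The first inequality uses $\tanh\eta\Lambda_2\le\varphi(\Lambda_2)\le\varphi(\Lambda_1)$. The second is Eq. (4.1) applied to the eigenvalues of $\Lambda_1$. Equations (4.6)–(4.8) prove Eq. (4.5). ∎

The same argument gives a quantum counterpart of the Brascamp-Lieb variance inequality.

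**Corollary 1.** *Under the assumptions of Theorem 1, a scalar $\beta\in H^1(\pi)$ with $u\equiv\nabla\beta$ obeys*

$$
\mathsf R_{\min}\le\langle u^\top K^{-1}u\rangle. \tag{4.9}
$$

*Proof.* Use $\varphi(x)=\eta x$ in the first inequality of Eq. (4.8). As $e^{-(1-\eta)x}(1-\eta x)\ge1-x$, the left-hand side of Eq. (4.8) is at least $I-\Lambda_1\ge I-L$. Thus $\mathsf J(\beta,w)\le\|\nabla\beta\|^2$ for smooth compactly supported functions, and the general case follows by density. ∎

In the local theory, the quadrature that attains the Helstrom bound $u^\top K^{-1}u$ depends on the unknown $\theta$ through $u$. Equation (4.9) shows that the optimal risk with a single copy is nevertheless no worse than the prior average of that bound.

Theorem 1 also applies to the discretized waveform model in Sec. V B of Ref. [1], provided that the dynamics is linear, the initial state is Gaussian, and $K$ is nonsingular. Suppose, for example, that the prior is a zero-mean Gaussian, and that its covariance and $K$ are diagonal with entries $S_a$ and $K_a$. Take the energy $\beta=\sum_a(\theta^a)^2$.

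Each $(\theta^a)^2-S_a$ has variance $2S_a^2$ and is an eigenfunction of $-\operatorname{div}_\pi K^{-1}\nabla$ with eigenvalue $2/(K_aS_a)$. Proposition 1 then gives

$$
\mathsf Q_{\max}=\sum_a\frac{2S_a^2}{1+K_aS_a/2}. \tag{4.10}
$$

This formula fixes the optimal risk to within a factor of 1.53 for any number of time slots.

## V. Lower bounds

### A. Sharpness of the constants

**Theorem 2** (Exact worst-case gaps). *Fix any full Gaussian shift model, or a classical one with $p\ge2$. Take suprema over log-concave priors and square-integrable $\beta$ with $\mathsf Q_{\max}>0$. For a scalar $\beta$,*

$$
\sup\frac{\mathsf R_{\min}}{\mathsf Q_{\max}}=\kappa_1(\eta),\qquad
\sup\frac{\mathsf R_{\rm G}}{\mathsf Q_{\max}}=\kappa_2(\eta). \tag{5.1}
$$

*For any fixed $q\ge2$,*

$$
\sup\frac{\mathsf R_{\min}}{\mathsf Q_{\max}}=\kappa_2(\eta). \tag{5.2}
$$

*All three suprema are approached with Gaussian priors and polynomial $\beta$.*

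*Proof.* Theorem 1 gives the upper bounds. For the lower bounds, apply an orthogonal transformation to $\theta$ so that $\Omega$ is block diagonal with $\Omega_{12}=\eta$. Fix $\lambda>0$ and a positive integer $n$. Let the prior be a zero-mean Gaussian with covariance $\tau I$, where $\tau\equiv n/\lambda$. Define

$$
z\equiv\theta^1+i\theta^2,\qquad Z\equiv X^1+iX^2.
$$

The scalar example is $\beta=\operatorname{Re}z^n$. The vector example is $\beta=z^n\in\mathbb C\cong\mathbb R^2$, padded with zeros if $q>2$.

As $\langle|z|^{2n}\rangle=n!(2\tau)^n$, both examples obey $\|\nabla\beta\|^2=\lambda\|\beta\|^2$. Choosing $m=\beta/(1+\lambda)$ in Proposition 1 gives

$$
0<\mathsf Q_{\max}\le\chi(\lambda)\|\beta\|^2. \tag{5.3}
$$

The average state $\bar\varrho\equiv\langle\varrho\rangle$ is a zero-mean Gaussian with $\operatorname{tr}\bar\varrho X^aX^b=(1+\tau)\delta_{ab}+i\Omega_{ab}$. In particular, $\operatorname{tr}\bar\varrho Z^2=0$. Put $\zeta\equiv k_1+ik_2$ and $\Phi(k)\equiv e^{-(1+\tau)|k|^2/2}$. Wick's theorem gives

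$$
\begin{aligned}
\operatorname{tr}\big(e^{ik\cdot X}\langle z^n\varrho\rangle\big)&=(i\tau\zeta)^n\Phi(k),\\
\operatorname{tr}\big(e^{ik\cdot X}Z^n\bar\varrho\big)&=[i(1+\tau-\eta)\zeta]^n\Phi(k),\\
\operatorname{tr}\big(e^{ik\cdot X}\bar\varrho Z^n\big)&=[i(1+\tau+\eta)\zeta]^n\Phi(k).
\end{aligned}
$$

In a full model, the $e^{ik\cdot X}$ are all the Weyl operators, so these characteristic functions determine the trace-class operators. The same holds in the classical model, with traces read as integrals. Hence

$$
\langle z^n\varrho\rangle=\alpha_-Z^n\bar\varrho=\alpha_+\bar\varrho Z^n,\qquad
\alpha_\pm\equiv\Big(\frac{\tau}{1+\tau\pm\eta}\Big)^n. \tag{5.4}
$$

Wick's theorem also gives $\operatorname{tr}\varrho(\theta)Z^n=z^n$.

Consider any positive operator-valued measure $E$, any estimator with a finite risk, and any polynomial $Y$ in $X$. The operator $\bar\varrho^{1/2}Y$ is Hilbert-Schmidt, and the Cauchy-Schwarz inequality gives

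$$
\Big|\int\check\beta^*\operatorname{tr}(dE\,\bar\varrho Y)\Big|^2\le\mathbb E|\check\beta|^2\ \operatorname{tr}Y^\dagger\bar\varrho Y.
$$

Whenever $\operatorname{Re}\mathbb E(\check\beta^*\beta)$ equals the real part of the integral on the left, it follows that

$$
\mathbb E|\check\beta-\beta|^2\ge\|\beta\|^2-\operatorname{tr}Y^\dagger\bar\varrho Y. \tag{5.5}
$$

For the vector example, Eq. (5.4) allows the choice $Y=\alpha_+Z^n$. Then $\operatorname{tr}Y^\dagger\bar\varrho Y=\operatorname{tr}Y^\dagger\langle z^n\varrho\rangle=\alpha_+\|\beta\|^2$, so

$$
\mathsf R_{\min}\ge(1-\alpha_+)\|\beta\|^2. \tag{5.6}
$$

For the scalar example, take $Y=\alpha(Z^n+Z^{\dagger n})/2$ with $\alpha\equiv2/(\alpha_+^{-1}+\alpha_-^{-1})$. By Eq. (5.4), it solves Personick's equation $(Y\bar\varrho+\bar\varrho Y)/2=\langle\beta\varrho\rangle$, so Eq. (5.5) applies. Since $\operatorname{tr}Y\bar\varrho Y=\operatorname{tr}Y\langle\beta\varrho\rangle=\alpha\|\beta\|^2$,

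$$
\mathsf R_{\min}\ge(1-\alpha)\|\beta\|^2. \tag{5.7}
$$

Now consider the scalar example with a Gaussian measurement, and let $y$ be the posterior mean of $z^n$. The minimum risk for this measurement is

$$
\tfrac12\big[\langle|z|^{2n}\rangle-\mathbb E|y|^2-\operatorname{Re}\mathbb Ey^2\big].
$$

Equation (5.6) gives $\mathbb E|y|^2\le\alpha_+\langle|z|^{2n}\rangle$.

To bound the last term, draw $\theta'$ from the posterior, conditionally independently of $\theta$, and define $z'$ from it as above. The pair is jointly Gaussian with $\mathbb E\theta\theta'^\top=\tau B$, where $0\le B\le I$. The vector $\xi\equiv(1,i,0,\dots,0)^\top$ obeys $\xi^\top\xi=0$, so

$$
|\mathbb Ezz'|=\tau\,|\xi^\top(B-I/2)\xi|\le\tau.
$$

By Wick's theorem, $|\mathbb Ey^2|=|\mathbb Ez^nz'^n|=n!\,|\mathbb Ezz'|^n\le2^{-n}\langle|z|^{2n}\rangle$. Therefore

$$
\mathsf R_{\rm G}\ge(1-\alpha_+-2^{-n})\|\beta\|^2. \tag{5.8}
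$$

As $n\to\infty$ at fixed $\lambda$, $\alpha_+\to e^{-(1+\eta)\lambda}$ and $\alpha\to e^{-\lambda}/\cosh\eta\lambda$. Dividing Eqs. (5.6)–(5.8) by Eq. (5.3) and taking the supremum over $\lambda$ completes the proof. ∎

For pure states in a full model, the factor of 2 in Ref. [1] is thus the exact worst case for Gaussian measurements, although it was derived only for linear $\beta$ and Gaussian priors. Lowering it to $\kappa_1(1)\approx1.529$ requires non-Gaussian measurements.

### B. Priors that are not log-concave

The final example shows what can happen without the assumption on the prior. It also limits the minimax method of Sec. IV of Ref. [1], since no choice of prior closes the gap.

**Proposition 4.** *Consider the full model of coherent states of $p/2$ modes, with $K=I$. There is a bounded Lipschitz scalar $\beta$ such that $\mathsf Q_{\max}\le1$ for every prior, while $\mathsf R_{\min}\ge p/30000$ for some smooth positive prior density. In particular, the minimax risk is at least $p/30000$.*

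*Proof.* Put $\delta\equiv\sqrt p/80$. Choose a maximal $2\delta$-separated set $\{\theta_1,\dots,\theta_N\}$ in the ball of radius $\sqrt p$ about the origin. A comparison of volumes gives $N\ge40^p$.

Each $\varrho_j\equiv\varrho(\theta_j)$ has mean photon number $|\theta_j|^2/4\le p/4$. Let $\Pi$ project onto the states with at most $16p$ photons. Its rank is

$$
\binom{33p/2}{p/2}\le(33e)^{p/2}\le10^p.
$$

Markov's inequality gives $\operatorname{tr}(I-\Pi)\varrho_j\le1/64$, so the trace norm obeys $\|\varrho_j-\Pi\varrho_j\Pi\|_1\le2\sqrt{1/64}=1/4$.

For independent random signs $\epsilon_j$, the mean squared Hilbert-Schmidt norm of $N^{-1}\sum_j\epsilon_j\Pi\varrho_j\Pi$ is at most $1/N$. Some choice of signs therefore makes its trace norm at most $\sqrt{10^p/N}\le1/4$. For that choice,

$$
\Big\|\frac1N\sum_j\epsilon_j\varrho_j\Big\|_1\le\frac12.
$$

If $j$ is uniformly distributed, every measurement then errs in guessing $\epsilon_j$ with probability at least $1/4$.

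Now let

$$
\beta(\theta)\equiv\sum_j\epsilon_j\max\{0,\delta-|\theta-\theta_j|\}.
$$

As $|\nabla\beta|\le1$, the Cauchy-Schwarz inequality applied to Eq. (1.4) gives $\mathsf Q_{\max}\le1$ for every prior. On the other hand, the sign of any estimator is a guess of $\epsilon_j$. The risk under the uniform prior on $\{\theta_j\}$ is thus at least $\delta^2/4=p/25600$.

Estimators may be restricted to $[-\delta,\delta]$, and $\varrho(\theta)$ is continuous in trace norm, so their risk functions are bounded and equicontinuous. Convolving the prior with a sufficiently narrow Gaussian hence keeps the risk above $p/30000$. ∎

I have not optimized the numerical constant. A related loss, smaller by logarithmic factors, is familiar from the classical estimation of nonsmooth functionals [20].

## VI. Conclusion

For Gaussian shift models with nonsingular Helstrom information and log-concave priors, the optimal Gill-Levit bound determines the Bayesian risk to within a small factor, in any dimension and at any signal-to-noise ratio. For full models, the worst-case factor is known exactly and depends on the state only through $\eta$.

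For models that are not full, Theorem 1 still holds, but I have not determined the best constant. Another open problem is to find practical measurements that achieve the factor $\kappa_1$.

## Appendix A: Proof of Lemma 1

Define

$$
r(\eta,x)\equiv\frac{1-e^{-x}/\cosh\eta x}{\chi(x)}
=\frac{1-e^{-(1-\eta)x}(1-\tanh\eta x)}{\chi(x)}, \tag{A1}
$$

so that $\kappa\equiv\kappa_1(\eta)=\sup_{x>0}r(\eta,x)$. For $\eta=0$, take $\varphi=0$. For $\eta=1$, take $\varphi=\kappa\chi$. Assume from now on that $0<\eta<1$, and put $\sigma\equiv1-\eta$.

The function $r$ tends to 1 as $x\to0$ and as $x\to\infty$, while $r(\eta,1)\ge2(1-1/e)>1$. Hence $\kappa>1$, and the supremum is attained at some $\lambda>0$. Put $\mu\equiv\eta\lambda$.

The function $x\coth\eta x$ is convex and increasing. Its tangent at $\lambda$ is $a+bx$, with $b>0$ and

$$
\frac1a=\eta\Big(\frac{\sinh\mu}{\mu}\Big)^2. \tag{A2}
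$$

Take $\varphi(x)\equiv x/(a+bx)$. Then $\varphi(x)\ge\tanh\eta x$, and the two sides agree to first order at $\lambda$.

After multiplication by $e^{\sigma x}(1+x)(a+bx)$, the second inequality in Eq. (4.1) becomes $g(x)\ge0$, where

$$
g(x)\equiv e^{\sigma x}[(\kappa-1)x-1](a+bx)+(1+x)[a+(b-1)x]. \tag{A3}
$$

By the tangency and the choice of $\lambda$, $g$ has a zero of multiplicity at least two at $\lambda$. Its Taylor coefficients at the origin obey $g_0=0$, $g_1=a(\kappa-\sigma)-1$, and

$$
g_n=\frac{\sigma^{n-2}}{n!}\Big\{-a\sigma^2+n\sigma[(\kappa-1)a-b]+n(n-1)(\kappa-1)b\Big\},\qquad n\ge3.
$$

The expression in braces is a quadratic in $n$ that has a positive leading coefficient and is negative at $n=0$. The sequence $g_3,g_4,\dots$ therefore consists of a possibly empty run of nonpositive terms, followed by positive terms.

Suppose that $g_1\ge0$. The whole sequence then has at most two sign changes, whatever the sign of $g_2$. By Descartes' rule for power series [21], the number of positive zeros of $g$, counted with multiplicity, is at most the number of sign changes. So $\lambda$ is the only positive zero, and it is exactly double. As $g$ is positive for large $x$, it follows that $g\ge0$ on $[0,\infty)$.

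It remains to prove $g_1\ge0$. By Eq. (A2), this is

$$
\kappa\ge1+\eta\Big[\Big(\frac{\sinh\mu}{\mu}\Big)^2-1\Big]. \tag{A4}
$$

Let $\bar\kappa\equiv\kappa_1(1)\ge2\tanh1>3/2$. Since

$$
\frac{\partial r}{\partial\eta}=(1+x)e^{-x}\frac{\sinh\eta x}{\cosh^2\eta x}\le\frac12,
$$

I have $\kappa\ge\bar\kappa-\sigma/2\ge1+\eta(\bar\kappa-1)$. Equation (A4) will thus follow from

$$
(\sinh\mu/\mu)^2\le\bar\kappa. \tag{A5}
$$

If $\mu\le1$, the left-hand side is at most $\sinh^21<3/2$. If $\mu>1$, put $\nu\equiv\mu\tanh\mu$ and

$$
h(x)\equiv e^x\cosh\mu-1-(1+x)(x+\nu).
$$

The stationarity of $r$ at $\lambda$ is equivalent to $h(\lambda)=0$. Also, $h'-h=x(x+\nu-1)>0$ for $x\ge1$, so $e^{-x}h(x)$ increases there. As $1<\mu<\lambda$, I obtain $h(\mu)\le0$, which simplifies to

$$
\sinh\mu\cosh\mu\le\mu(1+\mu).
$$

Multiplying by $(\tanh\mu)/\mu^2$ gives $(\sinh\mu/\mu)^2\le r(1,\mu)\le\bar\kappa$. This is Eq. (A5). ∎
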